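# Space Hardness of Spiked PCA From Worst-Case Matrix Products

Claude

*Autonomous unpublished manuscript*

## Abstract

In the spiked Wigner model one observes $M=\lambda vv^\top+W$, where $v$ is a random unit vector in $\mathbb R^n$ and $W$ is Gaussian noise. Polynomial time algorithms detect and recover the spike as soon as $\lambda>1$. Mardia [Mar21] asked whether the computational phenomena of statistics persist when efficiency is measured by space. We study the question for this model.

> *Can a logspace algorithm reach the spectral threshold?*

We show that it cannot, unless the quadratic-space classical simulation of quantum logspace can be improved. Under this **worst-case** assumption, the logspace threshold is $\lambda=\omega(1)$ for detection and $\lambda=n^{\Omega(1)}$ for recovery. Repeated squaring uses optimal space for recovery, which is of order $\log n\log\log n$ at constant $\lambda$. Unconditionally, recovery at $\lambda=1+n^{-\gamma}$, for small constant $\gamma$, is possible in logspace if and only if all of quantum logspace is. The proof has two parts.

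1. Any sequence of orthogonal matrices can be hidden, in logspace, inside exactly Gaussian noise, so that their product is recorded in a distant Lanczos vector.
2. Every useful estimator correlates with that vector. For every reliable test, so does a statistic built from its gradient.

## 1 Introduction

Hardness results in high-dimensional statistics usually concern polynomial time, and they usually start from another statistical problem such as planted clique. Mardia [Mar20, Mar21] proposed to test how much of this theory survives when logarithmic space replaces polynomial time.

The evidence in those papers favors robustness. A planted clique of size $C\sqrt n$, for a large constant $C$, can be detected in logspace and recovered in $O(\log^*n\cdot\log n)$ space [Mar20]. Several reductions from variants of planted clique also run in logspace [Mar21]. Those reductions concern parameters already believed hard for polynomial time, so they cannot reveal a gap between time and space.

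> *Is there a basic inference problem whose threshold moves when time is replaced by space?*

We answer this for principal component analysis (PCA). Three features of the answer are worth noting.

1. The spiked Wigner model with a uniform spike has no gap between its statistical and polynomial time thresholds. The gap we find is due to space alone.
2. Detection and recovery share a threshold in polynomial time but have far apart thresholds in logspace. Whether their space complexities agree is the question that [Mar20] studies for planted clique.
3. We assume nothing about average-case hardness. Our reductions start from a worst-case problem and produce the standard Gaussian model.

## 2 Our Results and Techniques

Let ${\sf OP}(d)$ be the problem of approximating one entry of a product of $d$ orthogonal $d\times d$ matrices. It is complete for quantum logspace, and multiplying in pairs solves it classically in $O(\log^2d)$ space. Define
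$$\tau=2+\frac{\log n}{\log\lambda}.$$
The *overlap* of an estimator $\hat v$ is $\mathbb E\langle\hat v,v\rangle^2$. A random guess has overlap $1/n$.

> **Main result (informal).** Let $1+n^{-1/10}\le\lambda\le n$. The top eigenvector of $M$ can be approximated in space $O(\log n\log\tau)$. Conversely, any space-$S$ estimator with overlap $n^{-1+\Omega(1)}$ yields a worst-case algorithm for ${\sf OP}(n^{\Omega(1)})$ in space $O(S\log n/\log\tau)$.

The table lists the consequences if ${\sf OP}(d)$ cannot be solved in space $o(\log^2d)$ (Conjecture 4.4).

| Task | Polynomial time | Logspace suffices | Logspace fails |
|---|---|---|---|
| Recovery (Theorems 1, 2) | constant $\lambda>1$ | $\lambda=n^{\Omega(1)}$ | $\lambda=n^{o(1)}$ |
| Detection with vanishing error (Theorem 4) | constant $\lambda>1$ | $\lambda=\omega(1)$ | $\lambda=O(1)$ |

Theorem 3 is the equivalence with quantum logspace. Theorem 5 gives the same lower bounds for circuit depth from a classical assumption. Theorem 6 transfers the recovery bound to PCA from independent samples.

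### 2.1 An obstacle to worst-case reductions: the reduction already knows the spike

A reduction that builds $M=\lambda vv^\top+W$ knows $v$, so an estimate of $v$ appears useless to it. We use the estimator's *error* instead.

Let $q_0=v,q_1,q_2,\dots$ be the Lanczos vectors, obtained by orthonormalizing $v,Wv,W^2v,\dots$. The top eigenvector of $M$ is nearly proportional to $\sum_t\lambda^{-t}q_t$. It therefore carries an inverse polynomial amount of information about $q_T$ for $T$ as large as a constant times $\log n/\log\lambda$. Computing $q_T$ directly takes $T$ successive matrix multiplications.

### 2.2 Hiding a matrix product in Gaussian noise

In a block Lanczos basis $V_0,V_1,\dots,V_T$, the noise is block tridiagonal with independent blocks. We sample the basis and the blocks first and assemble $W$ from them, which involves no long product. While doing so, we multiply the $t$-th off-diagonal block by an input matrix $U_t$.

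> (Lemma 5.2, informal) The resulting $W$ has exactly the Gaussian law. Its true $T$-th Lanczos block is $V_TU_T\cdots U_1$.

The reduction knows $V_T$. Any statistic that correlates with the true block therefore reveals $U_T\cdots U_1$.

**The remaining challenge.** An estimator need not output the top eigenvector. It might correlate with $v$ while avoiding $q_T$.

### 2.3 Estimators leak Lanczos vectors: hardness of recovery

Integration by parts on the posterior of $v$ rules this out.

> (Lemma 6.1, informal) For small enough $T$, every estimator that beats random guessing by a polynomial factor satisfies $\mathbb E[\langle\hat v,q_T\rangle\langle\hat v,v\rangle]=(1+o(1))\lambda^{-T}\,\mathbb E\langle\hat v,v\rangle^2$.

One round of calls to the estimator thus multiplies $T$ matrices. A tree with $\log d/\log T$ levels of such rounds solves ${\sf OP}(d)$.

**The remaining challenge.** A test returns a single bit. We cannot simply turn it into an estimator, since at $\lambda=\log n$ detection is easy and recovery is hard.

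### 2.4 Differentiating a test: hardness of detection

We smooth the test and take its gradient with respect to $M$. If this gradient and its square both avoid $q_T$, then Lemma 6.1 gives a differential inequality for the acceptance probability as a function of $\lambda$. That inequality prevents the probability from rising from $o(1)$ to a constant on a bounded interval. Hence a reliable test multiplies $T$ matrices for every constant $T$, at a space cost independent of $T$.

### 2.5 Are long orthogonal products hard?

Quantum logspace can be simulated in $O(\log^2n)$ classical space [Wat99], and we know of no asymptotic improvement. The apparent quadratic advantage was highlighted by Ta-Shma [TS13]. Conjecture 4.4 says that this advantage is real. By Theorem 3, *some* separation of quantum and classical logspace is necessary for any logspace hardness of recovery in our model.

Our reductions reread their random bits. They are multiple access randomized algorithms in the terminology of [Mar21], so we state both the conjecture and the conclusions for that class. By fixing the randomness, the conjecture follows if some problem in promise-BQL has no branching programs of size $2^{o(\log^2n)}$.

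### 2.6 Future outlook and further discussion

Two questions remain open.

1. We use the uniform prior on the sphere. The lower bounds therefore cover algorithms that must work for every spike, but not algorithms tailored to $\pm1$ or sparse spikes.
2. We do not know whether the reductions can be carried out with read-once randomness. The harvesting technique of [Mar21] does not apply, because a worst-case input contains no randomness.

## 3 Related Work

**The spectral threshold.** The transition at $\lambda=1$ is described in [BBP05, FP07, BN11]. Reliable detection is impossible below it [MRZ15]. The Chebyshev trace statistics that appear in our detection proof are known to govern the likelihood ratio below the threshold [BM18].

**Lower bounds for PCA.** The closest earlier lower bound is by Simchowitz, El Alaoui and Recht [SER18]. They show that recovering the spike needs on the order of $\log n/\log\lambda$ adaptive matrix-vector queries. Garg, Hastings, Pabbaraju and Sharan [GHPS26] prove memory-sample tradeoffs for planted problems in streaming models. These results are unconditional but restrict access to the data. Ours are conditional and allow unrestricted access.

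**Quantum logspace.** Several worst-case, well-conditioned matrix problems lie in quantum logspace or are complete for it [TS13, FR21, GRZ21]. Theorem 3 shows that one natural random matrix ensemble already captures this difficulty.

**Ideas we borrow.** The tridiagonal form of Gaussian matrices is due to Trotter and to Dumitriu and Edelman [Tro84, DE02]; see [BV16] for the block version. Placing matrices along a path and removing them by a change of basis is the Feynman–Kitaev construction [KSV02], and resembles Kilian's randomization [Kil88]. That sampling input-output pairs can be easier than computing outputs is a theme of [Vio12]. Theorem 6 is in the spirit of the reductions to sparse PCA in [BBH18].

## 4 Technical Preliminaries

Logarithms are base 2 unless written $\ln$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. An event is *overwhelming* if its probability is $1-n^{-\omega(1)}$.

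**Definition 4.1 (Space-$S$ algorithm).** Let $S(n)\ge\log n$. A space-$S$ algorithm has a read-only input and a write-only output of length $\operatorname{poly}(n)$. It has $O(S)$ bits of working space, runs in time $2^{O(S)}$, and has multiple access to $2^{O(S)}$ random bits. It also receives $O(\log n)$ bits of advice depending only on $n$. *Logspace* means $S=\log n$.

We use the advice only to store parameters such as $\lambda$ and $T$. A composition of $h$ space-$S$ maps, with all intermediate outputs of length $\operatorname{poly}(n)$, runs in space $O(hS)$ by recomputing bits on demand. Multiple access randomness keeps the recomputed bits consistent.

A map is *elementary* if it consists of a constant number of rounds of iterated addition, matrix multiplication and rounding, applied to polynomially many $O(\log n)$-bit numbers. Elementary maps are computable in logspace and by fan-in-two circuits of depth $O(\log n)$.

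**Definition 4.2 (Spiked Wigner model).** A matrix $W\sim{\sf GOE}(n)$ is symmetric, with independent entries on and above the diagonal. The entries are $\mathcal N(0,1/n)$ off the diagonal and $\mathcal N(0,2/n)$ on it. Equivalently, $W$ has density proportional to $\exp(-\frac n4\|W\|_F^2)$. The model ${\sf SW}(n,\lambda)$ is $M=\lambda vv^\top+W$, where $v$ is uniform on the unit sphere and independent of $W$.

Algorithms receive $[M]$, obtained by clipping the entries to $[-n^2,n^2]$ and rounding down to $\lceil b\log n\rceil$ binary places. Here $b\ge4$ is any fixed constant. A *test* outputs a bit. An *estimator* outputs a vector $\hat v$ with $O(\log n)$-bit entries and $\|\hat v\|\le1$.

**Definition 4.3 (Orthogonal product problems).** A $d\times d$ matrix $A$ is *admissible* if its entries are multiples of $2^{-\lceil5\log d\rceil}$ and it is within $1/d$ of an orthogonal matrix. It *represents* its polar factor $A(A^\top A)^{-1/2}$, which is a nearest orthogonal matrix to $A$.

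- ${\sf OP}(d,T)$: given admissible matrices representing $U_1,\dots,U_T$, output an admissible matrix within $d^{-3}$ of $U_T\cdots U_1$.
- ${\sf OP}(d)$: given admissible matrices representing $U_1,\dots,U_d$, output $(U_d\cdots U_1)_{11}$ to within $1/10$. An algorithm must succeed with probability $2/3$ on every input, for all large $d$.

**Conjecture 4.4 (OP-Conj-Space).** No algorithm solves ${\sf OP}(d)$ in space $o(\log^2d)$.

We use two published results about quantum logspace.

**Fact 4.5.**

1. [FR21] Every promise-BQL problem is decided by a unitary circuit of polynomial size on $O(\log n)$ qubits, constructible from the input in logspace.
2. [GRZ21] Given an $n\times n$ matrix $A$ with $\|A\|\le1$ and $t\le\operatorname{poly}(n)$, quantum logspace approximates the entries of $A^t$ to any inverse polynomial additive error.

By part 1, every promise-BQL problem reduces to ${\sf OP}$ in logspace. Run the circuit, apply a Pauli $Z$ to the output qubit, and run the circuit backwards. The top-left entry of the product is $1-2\Pr(\text{accept})$. It remains to write complex entries as real $2\times2$ blocks, pad with identities, and round.

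## 5 Hiding a Matrix Product in Gaussian Noise

### 5.1 The construction

**Definition 5.1 (Twisted noise).** Suppose $(T+1)d\le\sqrt n$, and let $U_1,\dots,U_T$ be orthogonal $d\times d$ matrices. Sample the following independently:

- a uniformly random $n\times(T+1)d$ matrix $V=[V_0|\cdots|V_T]$ with orthonormal columns, each block having $d$ columns;
- $Z\sim{\sf GOE}(n)$;
- for $1\le t\le T$, the matrix $K_t=H_t^\top H_t$, where $H_t$ is $(n-td)\times d$ with independent $\mathcal N(0,1/n)$ entries.

Put $\Pi_t=V_tV_t^\top$ and $Q_s=I-\sum_{t<s}\Pi_t$. Define
$$W=\sum_{t<T}\Pi_tZ\Pi_t+Q_TZQ_T+\sum_{t=1}^T\left(V_tU_tK_t^{1/2}V_{t-1}^\top+V_{t-1}K_t^{1/2}U_t^\top V_t^\top\right).\tag{1}$$
The model is *untwisted* if every $U_t=I$.

**Lemma 5.2 (The twist is invisible).** Let $P=U_T\cdots U_1$. The law of $(W,V_0,V_TP)$ does not depend on $U_1,\dots,U_T$. Moreover, $W\sim{\sf GOE}(n)$ and $W$ is independent of $V_0$.

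*Proof.* Let $P_0=I$ and $P_t=U_t\cdots U_1$. Set $V_t'=V_tP_t$ and $K_t'=P_{t-1}^\top K_tP_{t-1}$. By orthogonal invariance, $(V',K',Z)$ has the law of $(V,K,Z)$. The projections $\Pi_t$ are unchanged, and
$$V_tU_tK_t^{1/2}V_{t-1}^\top=V_t'(K_t')^{1/2}(V_{t-1}')^\top .$$
So $W$ is the untwisted matrix built from $(V',K',Z)$. Since $V_0'=V_0$ and $V_T'=V_TP$, the first claim follows.

For the second claim we may work in the untwisted model. Let $W_s$ be given by (1) with $s$ in place of $T$, so that $W_0=Z$. Since $Q_{s-1}=\Pi_{s-1}+Q_s$, the matrices $W_{s-1}$ and $W_s$ differ only in a term $XV_{s-1}^\top+V_{s-1}X^\top$. In $W_{s-1}$ we have $X=Q_sZV_{s-1}$, and in $W_s$ we have $X=V_sK_s^{1/2}$.

Condition on $V_0,\dots,V_{s-1}$, on $K_1,\dots,K_{s-1}$, on $\Pi_tZ\Pi_t$ for $t<s$, and on $Q_sZQ_s$. The first $X$ has independent $\mathcal N(0,Q_s/n)$ columns, and $Q_s$ has rank $n-sd$. Its polar decomposition therefore consists of a uniform $d$-frame in the range of $Q_s$ and an independent copy of $K_s^{1/2}$. This is the conditional law of the second $X$. Hence $(W_s,V_0)$ and $(W_{s-1},V_0)$ have the same law, and induction finishes the proof. ∎

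**Lemma 5.3 (Approximate Lanczos recurrence).** In the untwisted model, let $q_t=V_te_1$ and $q_{-1}=0$. Let $\eta=5d\log n/\sqrt n$. With overwhelming probability,
$$Wq_t=q_{t+1}+q_{t-1}+\xi_t\quad\text{with }\|\xi_t\|\le\eta,\qquad 0\le t<T.$$
In particular, $|q_0^\top Wq_0|\le\eta$.

*Proof.* By (1),
$$\xi_t=V_t(V_t^\top ZV_t)e_1+V_{t+1}(K_{t+1}^{1/2}-I)e_1+V_{t-1}(K_t^{1/2}-I)e_1,$$
where the last term is absent for $t=0$. We have $\mathbb EK_t=(1-td/n)I$ and $td\le\sqrt n$. By Gaussian tails and Bernstein's inequality, with overwhelming probability all entries of $V_t^\top ZV_t$ have magnitude at most $\log n/\sqrt n$, and all entries of $K_t-I$ have magnitude at most twice that. The norm of a $d\times d$ matrix is at most $d$ times its largest entry, and $\|K^{1/2}-I\|\le\|K-I\|$. Summing the three terms gives the bound. ∎

Let $G$ be a bounded measurable map from symmetric matrices to $n\times n$ matrices. In the untwisted model, take $v=q_0$ and $M=\lambda vv^\top+W$. By Lemma 5.2, $M\sim{\sf SW}(n,\lambda)$. Define the *Lanczos correlation*
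$$\alpha(G,\lambda,T)=\mathbb E\big[q_T^\top G(M)v\big].$$

**Lemma 5.4 (Reading off the product).** In the twisted model, take $v=V_0e_j$ and $M=\lambda vv^\top+W$. Then
$$\mathbb E\big[(V_Te_i)^\top G(M)v\big]=\alpha(G,\lambda,T)\,P_{ij}.$$

*Proof.* Write $A_{ij}$ for the left side in the untwisted model. Since $V_Te_i=\sum_kP_{ik}(V_TP)e_k$, Lemma 5.2 shows that in the twisted model the left side is $\sum_kP_{ik}A_{kj}$.

In the untwisted model, fix an orthogonal $O$ and replace every $V_t$ by $V_tO$ and every $K_t$ by $O^\top K_tO$. This preserves their joint law and leaves $W$ unchanged. Taking $O$ to negate $e_k$ gives $A_{kj}=0$ for $k\ne j$. Taking $O$ to be a permutation gives $A_{jj}=A_{11}=\alpha$. ∎

### 5.2 Implementing the construction in small space

From now on, unless stated otherwise, $a\ge20$ is a constant integer, $n=2d^a$, and $T\le d$.

An estimator $\mathcal A$ or a test $\mathcal D$ gives rise to the following random matrices, which we call *probes*. Each uses fresh randomness.

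- $\widetilde G_0=\hat v\hat v^\top$, where $\hat v=\mathcal A([M])$.
- $\widetilde G_1=\frac n2\,\mathcal D\big([(M+Y)/\sqrt2]\big)\,Y$, where $Y\sim{\sf GOE}(n)$.
- $\widetilde G_2$ is the product of two copies of $\widetilde G_1$ that are independent given $M$.

Let $G_k(M)=\mathbb E[\widetilde G_k\mid M]$. Then $G_2=G_1^2$. By Fact 8.1, $\mathbb E\|\widetilde G_k\|^2=O(n^4)$ for each $k$.

**Lemma 5.5 (A correlated probe multiplies matrices).** Suppose the underlying estimator or test uses space $S$. Suppose that for every large $d$ there are $k$, $\lambda\in[0,n]$ and $T=T(d)$ with $|\alpha(G_k,\lambda,T)|\ge1/n$. Then ${\sf OP}(d,T)$ can be solved with failure probability at most $1/n$ in space $O(S(n))$. The implied constant does not depend on $T$.

*Proof.* We first use exact real arithmetic. For each pair $(i,j)$, generate $n^{10}$ independent samples of the twisted model with $v=V_0e_j$, and average $(V_Te_i)^\top\widetilde G_kv/\alpha$. By Lemma 5.4, each term has mean $P_{ij}$. Its variance is $O(n^6)$. By Chebyshev's inequality, all $d^2$ averages are within $1/n$ of their means, except with probability $O(d^2/n^2)$.

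We now simulate this procedure with finite precision. The advice holds $k$, $T$, and approximations to the scalars used, including $\lambda$ and $1/\alpha$. Let $c$ be a large constant.

- **Gaussians.** A normalized sum of $N$ random signs can be coupled to a standard Gaussian with expected absolute error $O(N^{-1/2})$ [Ess58]. Take $N$ to be a large enough polynomial in $n$. By Markov's inequality, all Gaussians in the procedure are then simulated to any desired inverse polynomial accuracy, except with probability $n^{-2}$.

- **Square roots.** Sample $V$ as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ has independent $\mathcal N(0,1/n)$ entries. As in Lemma 5.3, with overwhelming probability $\Gamma^\top\Gamma$ and all $K_t$ are within $n^{-1/3}$ of $I$. For an admissible input $A$, the matrix $A^\top A$ is within $3/d=O(n^{-1/a})$ of $I$. So a constant number of terms of the binomial series gives every required square root or inverse square root to any desired inverse polynomial accuracy.

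- **Assembly.** Formula (1) involves only iterated sums and products of constantly many matrices. With overwhelming probability all quantities are polynomially bounded, so errors grow by polynomial factors. One elementary map therefore approximates every query matrix, $M$ or $(M+Y)/\sqrt2$, entrywise to within $n^{-c}$.

- **Rounding.** Given $v$, each entry of an exact query matrix is Gaussian with variance at least $1/n$. It lies within $n^{-c}$ of the rounding grid with probability $O(n^{b-c})$. The number of queries does not depend on $c$. For large $c$, all simulated queries therefore round to the same strings as the exact queries, except with probability $n^{-2}$. With the same coins, they receive the same answers.

A second elementary map forms the averages and rounds them. The output has operator norm error at most $2d/n+d^{-4}\le d^{-3}$, and the total failure probability is $o(1/n)$. The algorithm consists of an elementary map, one round of independent calls, and another elementary map. It uses space $O(S)$. ∎

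**Lemma 5.6 (From short products to long products).** Let $2\le T\le d$. If ${\sf OP}(d,T)$ can be solved in space $S'$ with failure probability at most $d^{-3}$, then ${\sf OP}(d)$ can be solved in space $O(S'\log d/\log T)$.

*Proof.* Let $h=\lceil\log d/\log T\rceil$. Pad the input with identities to length $T^h\le d^2$. Multiply along a $T$-ary tree, using fresh randomness at each node. This takes space $O(hS')$. There are at most $d^2$ internal nodes, so they all succeed with probability at least $1-1/d$.

A successful node outputs a matrix within $d^{-3}$ of the product of the matrices represented by its inputs. That product is orthogonal, so the matrix represented by the output is within $2d^{-3}$ of it.

Let $\delta_j$ be the largest distance at level $j$ between a represented matrix and the true partial product. Then $\delta_0=0$ and $\delta_{j+1}\le T\delta_j+2d^{-3}$. Hence $\delta_h\le2T^hd^{-3}\le2/d$, which is accurate enough. ∎

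The binomial series shows that ${\sf OP}(d,2)$ is elementary. Lemma 5.6 with $T=2$ therefore gives the $O(\log^2d)$ upper bound for ${\sf OP}(d)$.

## 6 Correlation with the Spike Forces Correlation with a Lanczos Vector

Define the Chebyshev polynomials by $p_{-1}=0$, $p_0=1$ and $p_{j+1}(x)=xp_j(x)-p_{j-1}(x)$. They satisfy $p_j(z+z^{-1})=z^j+z^{j-2}+\dots+z^{-j}$. Consequently, for $\kappa\ge1$ and real $x$,
$$|p_j(x)|\le(j+1)\kappa^j\qquad\text{if }|x|\le\kappa+\kappa^{-1}.\tag{2}$$
Let $R(x)=\sum_{j=0}^{T-1}\lambda^jp_j(x)$. Induction on $T$ gives
$$(1-\lambda x+\lambda^2)R(x)=1-\lambda^T\big(p_T(x)-\lambda p_{T-1}(x)\big).\tag{3}$$

**Lemma 6.1 (Leakage identity).** Let $\lambda\ge0$ and $\kappa\ge\max(1,\lambda)$, with $\kappa^T\le n$. Suppose the event $\mathcal E=\{\|M\|\le\kappa+\kappa^{-1}\}$ is overwhelming. Let $G=G(M)$ be measurable with $\|G\|\le n$. Then $\|R(M)\|\le T^2\kappa^{2T}$ on $\mathcal E$, and
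$$\left|\mathbb E[v^\top Gv]-\lambda^T\alpha(G,\lambda,T)-\frac1n\mathbb E\big[\mathbf 1_{\mathcal E}\operatorname{tr}(R(M)G)\big]\right|\le2T^2\kappa^{2T}\eta\,\mathbb E\|Gv\|+n^{-\omega(1)}.$$

*Proof.* By (2), $\|R(M)\|\le T^2\kappa^{2T-2}$ on $\mathcal E$.

Let $r_t=(p_t(M)-\lambda p_{t-1}(M))v$. Apply Lemma 8.2 with $B=R(M)G$. Using $v^\top Mv=\lambda+v^\top Wv$ and (3), we get
$$\frac1n\operatorname{tr}(R(M)G)=\mathbb E\Big[v^\top Gv-\lambda^Tr_T^\top Gv+\lambda(v^\top Wv)\,v^\top R(M)Gv\;\Big|\;M\Big].\tag{4}$$
Multiply by $\mathbf 1_{\mathcal E}$, which is a function of $M$, and take expectations.

Suppose that $\mathcal E$ and the event of Lemma 5.3 both hold. The last term in (4) then has magnitude at most $T^2\kappa^{2T}\eta\|Gv\|$.

Next we compare $r_T$ with $q_T$. We have $r_0=v$, $r_1=Wv$, and $r_{t+1}=Mr_t-r_{t-1}$ for $t\ge1$. Also $Mq_t=Wq_t$ for $t\ge1$, since $q_t\perp v$. The differences $\Delta_t=r_t-q_t$ therefore satisfy
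$$\Delta_0=0,\qquad\Delta_1=\xi_0,\qquad\Delta_{t+1}=M\Delta_t-\Delta_{t-1}+\xi_t .$$
Thus $\Delta_T=\sum_{t<T}p_{T-1-t}(M)\xi_t$, and (2) gives $\|\Delta_T\|\le T^2\kappa^T\eta$. Replacing $r_T$ by $q_T$ in (4) costs at most another $T^2\kappa^{2T}\eta\|Gv\|$.

All terms in (4) are polynomially bounded on $\mathcal E$. The terms $v^\top Gv$ and $\lambda^Tq_T^\top Gv$ are polynomially bounded everywhere. The exceptional events therefore contribute $n^{-\omega(1)}$. ∎

## 7 Space Efficient Reductions to Spiked PCA

### 7.1 Recovery

In this subsection, $\lambda=\lambda(n)$ lies in $[1+n^{-1/10},n]$ and $\tau=2+\log n/\log\lambda$. We first record the standard upper bound.

**Theorem 1 (Repeated squaring).** There is a deterministic estimator with overlap $(1+o(1))(1-\lambda^{-2})$ that uses space $O(\log n\log\tau)$.

*Proof.* Work on the event of Lemma 8.3. Rounding changes $M$ by at most $n^{-3}$ in norm. The spectral gap is $\Omega(n^{-1/5})$, so the top eigenvector moves by $o(1/n)$.

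The logarithm of the ratio between the two largest eigenvalue magnitudes of $[M]$ is at least
$$\ln\cosh(\ln\lambda)-O(n^{-1/3})=\Omega\big(\min(\ln\lambda,\ln^2\lambda)\big).$$
So for some power of two $t=O(\tau^2)$, a scalar multiple of $[M]^t$ is within $n^{-3}$ of $uu^\top$, where $u$ is the top eigenvector of $[M]$.

Compute $[M]^t$ exactly by $\log t$ squarings. All entries have polynomially many bits, so each squaring takes logspace. Output the longest column, normalized and rounded toward zero. It is within $o(1/n)$ of $\pm u$, and Lemma 8.3 gives the overlap. ∎

**Theorem 2 (Space hardness of recovery).** Fix $0<\delta<1$. Suppose a space-$S$ estimator has overlap at least $n^{-1+\delta}$ on ${\sf SW}(n,\lambda)$ for all large even $n$. Let $a=\lceil20/\delta\rceil$ and $n=2d^a$. Then ${\sf OP}(d)$ can be solved in space
$$O\!\left(\frac{S(n)\log n}{\log\tau}\right).$$
If OP-Conj-Space holds, then $S$ is not $o(\log n\log\tau)$. In particular, no logspace estimator has this overlap when $\lambda=n^{o(1)}$.

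*Proof.* Let $T=\min(d,\lfloor\log d/\log\lambda\rfloor)$. If $T\le1$, then $\tau=O(1)$ and the $O(\log^2d)$ algorithm suffices. Assume $T\ge2$. Then $\log\tau=O(\log T)$: either $T=d$ and $\tau\le n$, or $\tau\le2+(a+1)(T+1)$.

Take $\kappa=(1+1/d)\lambda$. Then $\lambda^T\le d$ and $\kappa^T\le ed$, so $T^2\kappa^{2T}\le8d^4$. Also
$$(\kappa+\kappa^{-1})-(\lambda+\lambda^{-1})=(\kappa-\lambda)\Big(1-\frac1{\kappa\lambda}\Big)\ge\frac1{d(d+1)}\ge n^{-1/3}.$$
By Lemma 8.3, the event $\mathcal E$ of Lemma 6.1 is overwhelming.

The matrix $G_0=\mathbb E[\hat v\hat v^\top\mid M]$ is positive semidefinite with trace at most 1. The overlap is $\varepsilon=\mathbb E[v^\top G_0v]$. Since $\|G_0v\|^2\le v^\top G_0v$, we have $\mathbb E\|G_0v\|\le\sqrt\varepsilon$. On $\mathcal E$ we have $|\operatorname{tr}(R(M)G_0)|\le8d^4$. Lemma 6.1 now gives
$$\big|\varepsilon-\lambda^T\alpha(G_0,\lambda,T)\big|\le\frac{8d^4}n+80\,d^5\log n\sqrt{\frac\varepsilon n}+n^{-\omega(1)}.$$
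Because $n\varepsilon\ge n^\delta\ge d^{20}$, the right side is $o(\varepsilon)$. Hence $\alpha\ge\varepsilon/(2d)\ge1/n$. Lemmas 5.5 and 5.6 complete the proof. ∎

**Theorem 3 (Near-critical PCA is equivalent to quantum logspace).** Fix $0<\gamma\le1/10$. With logspace as in Definition 4.1, the following are equivalent.

1. Every promise-BQL problem has a logspace algorithm.
2. For every sequence $\lambda\in[1+n^{-1/10},n]$, some logspace estimator has overlap $(1+o(1))(1-\lambda^{-2})$.
3. For $\lambda=1+n^{-\gamma}$, some logspace estimator has overlap $n^{-1+\Omega(1)}$.

*Proof.* Statement 2 implies 3, since $1-\lambda^{-2}=\Theta(n^{-\gamma})$ at $\lambda=1+n^{-\gamma}$.

If 3 holds, then $\log\tau=\Theta(\log n)$. Theorem 2 solves ${\sf OP}$ in logspace, which gives 1 by the reduction following Fact 4.5.

Suppose 1 holds. Let $A=[M]/\mu$, where $\mu$ is a dyadic number within $1/n$ of $\lambda+\lambda^{-1}+2n^{-1/3}$. On the event of Lemma 8.3, the top eigenvalue of $A$ lies in $[1-2n^{-1/3},1]$, and all others have magnitude at most $1-\Omega(n^{-1/5})$. For $t=\lceil n^{1/4}\rceil$, the matrix $A^t$ is therefore within $n^{-\omega(1)}$ of $(1-o(1))uu^\top$.

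By Fact 4.5, comparing an entry of $A^t$ with a threshold is a promise-BQL problem, under the promise that the two differ by at least $n^{-5}$. Amplify its logspace algorithm, and count how many multiples of $n^{-4}$ in $[-1,1]$ are reported to lie below the entry. This determines every entry to within $n^{-3}$, with overwhelming probability. Output the normalized longest column as in Theorem 1. This proves 2. ∎

### 7.2 Detection

Under ${\sf SW}(n,\lambda)$ we have $\operatorname{tr}M\sim\mathcal N(\lambda,2)$. So when $\lambda=\omega(1)$, comparing the trace with $\lambda/2$ is a logspace test with vanishing error. The next theorem shows that this threshold is optimal.

**Theorem 4 (Logspace hardness of detection).** Let $\lambda_0(n)\ge0$ be bounded. Suppose a space-$S$ test $\mathcal D$ accepts ${\sf GOE}(n)$ with probability $o(1)$, and accepts ${\sf SW}(n,\lambda_0)$ with probability at least a positive constant for all large $n$. Then, with $n=2d^{20}$, ${\sf OP}(d)$ can be solved in space $o(S(n)\log n)$. If OP-Conj-Space holds, no such test runs in logspace.

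*Proof.* Fix a constant $\Lambda\ge\sqrt2\sup_n\lambda_0(n)$. We prove the following claim.

> For every constant $T\ge2$ and all large $d$, there are $k\in\{1,2\}$ and $\lambda\in[0,\Lambda]$ with $|\alpha(G_k,\lambda,T)|\ge1/n$.

The same statement then holds for some $T(d)\le d$ that tends to infinity slowly enough. Lemmas 5.5 and 5.6 give the theorem.

Suppose the claim fails for some $T$ and infinitely many $d$, and restrict attention to those $d$. Below, $C$ denotes constants depending only on $T$ and $\Lambda$. All estimates are uniform over $\lambda\in[0,\Lambda]$.

**Step 1: smooth the test.** Define
$$f(M)=\Pr\big(\mathcal D([(M+Y)/\sqrt2])=1\big),\qquad\phi(\lambda)=\mathbb Ef(\lambda vv^\top+W),$$
where the probability is over $Y\sim{\sf GOE}(n)$ and the coins of $\mathcal D$. Then $\phi(0)=o(1)$, while $\phi(\sqrt2\lambda_0)$ is bounded away from zero.

Under the Frobenius inner product on symmetric matrices, $Y$ is an isotropic Gaussian with variance $2/n$. Differentiating its density shows that $f$ is smooth, that $\nabla f=G_1$, and that $\|G_1\|_F\le\sqrt{n/2}$. In particular,
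$$\phi'(\lambda)=\mathbb E[v^\top G_1v].$$

**Step 2: the gradient is small on the spike.** We apply Lemma 6.1 with $\kappa=\Lambda+3$, for which $\mathcal E$ is overwhelming by Fact 8.1. Let $X=\mathbb E\|G_1v\|^2=\mathbb E[v^\top G_2v]$. The matrix $G_2$ is positive semidefinite with trace at most $n/2$, and $\|G_2v\|\le\sqrt n\,\|G_1v\|$. Since $|\alpha(G_2,\lambda,T)|<1/n$, the lemma gives
$$X\le C+C\eta\sqrt n\sqrt X .$$
As $\eta\sqrt n=5d\log n$, it follows that $\sqrt X\le Cd\log n$.

Now apply the lemma to $G_1$. Its error term is at most $Cd^2\log^2n/\sqrt n$, and $|\alpha(G_1,\lambda,T)|<1/n$. Removing $\mathbf 1_{\mathcal E}$ costs $n^{-\omega(1)}$, by Cauchy–Schwarz and Fact 8.1. Hence
$$\phi'(\lambda)\le\frac1n\mathbb E\operatorname{tr}\big(R(M)\nabla f(M)\big)+n^{-1/3}.\tag{5}$$

**Step 3: integrate by parts.** Condition on $v$. Gaussian integration by parts in $W$ turns the first term on the right of (5) into $\mathbb E[f(M)L]$, where
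$$L=\frac12\operatorname{tr}(WR(M))-\frac1n\operatorname{div}R(M).$$
The same identity with $f\equiv1$ gives $\mathbb E[L\mid v]=0$. On the space of symmetric matrices, for $j\ge1$,
$$\operatorname{div}M^j=\frac12\sum_{i=0}^{j-1}\big(\operatorname{tr}M^i\operatorname{tr}M^{j-1-i}+\operatorname{tr}M^{j-1}\big).$$
So $L$ is a linear combination, with bounded coefficients, of constantly many terms of the forms $\operatorname{tr}(WM^j)$, $\frac1n\operatorname{tr}M^i\operatorname{tr}M^j$ and $\frac1n\operatorname{tr}M^j$, each of degree at most $T$. The gradient of each term in $W$ has Frobenius norm at most $C\sqrt n(1+\|W\|)^T$. Fact 8.1 then gives $\|L\|_{L^\rho}\le C\sqrt\rho$ for $2\le\rho\le n$. Since $0\le f\le1$, Hölder's inequality yields
$$\phi'(\lambda)\le C\sqrt\rho\;\phi(\lambda)^{1-1/\rho}+n^{-1/3}.\tag{6}$$

**Step 4: solve the inequality.** Put $\psi=\phi+n^{-1/3}$ and choose $\rho(\lambda)=3+\ln(1/\psi(\lambda))$, which lies in $[2,n]$. Then $\psi^{-1/\rho}\le e$, so (6) gives $\psi'\le C\psi\sqrt\rho$. Equivalently, $(\sqrt\rho)'\ge-C/2$.

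Since $\rho(0)\to\infty$, we conclude that $\rho\to\infty$ uniformly on $[0,\Lambda]$. Thus $\phi(\sqrt2\lambda_0)\to0$, a contradiction. ∎

### 7.3 Circuit depth

Deciding whether a product of $d$ permutations of $\{1,\dots,d\}$ fixes the point 1 is a standard logspace-complete problem (see [CM87]). Multiplying in pairs gives fan-in-two circuits of depth $O(\log^2d)$.

**Theorem 5 (Depth hardness of PCA).** Assume that this problem has no non-uniform fan-in-two circuits of depth $o(\log^2d)$. Then the following hold for randomized fan-in-two circuits.

1. Depth $o(\log n\log\tau)$ does not suffice for the estimation task of Theorem 2.
2. Depth $O(\log n)$ does not suffice for the testing task of Theorem 4.

*Proof.* Suppose the estimator or test has depth $S$. The algorithm in Lemma 5.5 then has depth $O(S+\log n)$. The tree in Lemma 5.6 multiplies this by $O(\log d/\log T)$. The proofs of Theorems 2 and 4 use the space bound only through these two lemmas, so they give randomized circuits of depth $o(\log^2d)$ for ${\sf OP}(d)$.

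For part 1, this requires $S=\Omega(\log n)$, so that $S+\log n=o(\log n\log\tau)$. As with space, we adopt the convention that depth bounds are at least $\log n$.

Apply the circuits to permutation matrices, whose product has top-left entry 0 or 1. Take the majority of polynomially many copies and fix the random bits. This gives deterministic circuits of depth $o(\log^2d)$, contrary to the assumption. ∎

### 7.4 PCA from samples

In the spiked covariance model one observes $m$ independent samples from $\mathcal N(0,I_m+\theta uu^\top)$, where $u$ is uniform on the sphere. The samples are rounded as in Definition 4.2. For constant $\theta>1$, the top eigenvector of the sample covariance has constant overlap [BN11].

**Theorem 6 (Space hardness of spiked covariance).** Fix $\theta>1$. If OP-Conj-Space holds, no estimator using space $o(\log m\log\log m)$ has $\mathbb E\langle\hat u,u\rangle^2$ at least a positive constant for all large $m$.

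*Proof.* Let $n=2m$, $\lambda=2\sqrt\theta$ and $M\sim{\sf SW}(n,\lambda)$. Split $v$ into halves $v_1,v_2$, with directions $y,u$. The upper right block of $\sqrt nM$ is
$$B=\sigma yu^\top+N,\qquad\sigma=\lambda\sqrt n\,\|v_1\|\|v_2\|,$$
where $N$ has standard Gaussian entries and $\sigma,y,u,N$ are independent.

Write $\|v_1\|^2=\frac12+\zeta$. Then $\mathbb E\zeta^2=O(1/n)$ and $\sigma=\sqrt{\theta n}\sqrt{1-4\zeta^2}$. Replacing $\sigma$ by $\sqrt{\theta n}$ therefore changes the law of $(B,u)$ by $O(n^{-1/2})$ in total variation.

Draw $g\sim\mathcal N(0,I_m)$ and let $\beta=\|g\|/\sqrt n$. With overwhelming probability, $|\beta^2-\frac12|\le n^{-1/3}$. Form $\beta B+\sqrt{1-\beta^2}\,N'$ with a fresh standard Gaussian matrix $N'$. After the replacement above, this equals
$$\sqrt\theta\,(\|g\|y)u^\top+N'',$$
where $\|g\|y\sim\mathcal N(0,I_m)$ and $N''$ is an independent standard Gaussian matrix. Its rows are the required samples.

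As in Lemma 5.5, this transformation is elementary up to $o(1)$ error in total variation, provided $b$ is large enough. Given $\hat u$, the vector $(0,\hat u)$ has constant overlap with $v$, because $\|v_2\|^2$ concentrates at $\frac12$. Theorem 2 now applies with $\log\tau=\Theta(\log\log n)$. ∎

## 8 Auxiliary Lemmas

**Fact 8.1 (Gaussian estimates).** Let $W\sim{\sf GOE}(n)$.

1. [DS01] For $s\ge0$, $\Pr(\|W\|\ge2+s)\le2e^{-ns^2/4}$. Consequently $(\mathbb E\|W\|^\rho)^{1/\rho}=O(1+\sqrt{\rho/n})$ for $\rho\ge1$.
2. [Pis86] For every polynomial $F$ and $\rho\ge2$,
$$\|F(W)-\mathbb EF(W)\|_{L^\rho}\le C_0\sqrt{\rho/n}\;\big\|\,\|\nabla F(W)\|_F\big\|_{L^\rho},$$
where $C_0$ is an absolute constant.

**Lemma 8.2 (Integration by parts on the posterior).** Let $M\sim{\sf SW}(n,\lambda)$, and let $B$ be any matrix determined by $M$. Then
$$\mathbb E\Big[v^\top\big((1+\lambda\,v^\top Mv)I-\lambda M\big)Bv\;\Big|\;M\Big]=\frac1n\operatorname{tr}B .$$

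*Proof.* Given $M$, the vector $v$ has density proportional to $e^{h(v)}$ on the sphere, where $h(v)=\frac{n\lambda}2v^\top Mv$. The tangent vector field $X(v)=Bv-(v^\top Bv)v$ has spherical divergence $\operatorname{tr}B-n\,v^\top Bv$. Also
$$\langle\nabla h,X\rangle=n\lambda\big(v^\top MBv-(v^\top Mv)(v^\top Bv)\big).$$
The integral of $\operatorname{div}(e^hX)$ over the sphere is zero, so $\mathbb E[\operatorname{div}X+\langle\nabla h,X\rangle\mid M]=0$. Divide by $n$ and rearrange. ∎

The next lemma is a finite-sample form of the known spectral transition (compare [BN11, SER18]). Lemma 5.3 gives a short proof.

**Lemma 8.3 (Spectrum of the spiked matrix).** Let $1+n^{-1/10}\le\lambda\le n$. With overwhelming probability:

- the top eigenvalue of $M$ is within $n^{-1/3}$ of $\lambda+\lambda^{-1}$;
- all other eigenvalues have magnitude at most $2+n^{-1/3}$;
- the top unit eigenvector $u$ satisfies $\langle u,v\rangle^2=(1+o(1))(1-\lambda^{-2})$.

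*Proof.* The second claim follows from interlacing and Fact 8.1.

Use Lemma 5.3 with $d=1$ and $T=\lfloor n^{1/4}\rfloor$, and let $x=\sum_{t<T}\lambda^{-t}q_t$. Then $\|x\|\ge1$ and
$$Mx-(\lambda+\lambda^{-1})x=\sum_{t<T}\lambda^{-t}\xi_t+\lambda^{1-T}q_T-\lambda^{-T}q_{T-1}.$$
The right side has norm $O(n^{-2/5}\log n)$, so some eigenvalue is that close to $\lambda+\lambda^{-1}$. Since $\lambda+\lambda^{-1}-2\ge n^{-1/5}/2$, it must be the top eigenvalue.

The same gap shows that $x/\|x\|$ is within $O(n^{-1/5}\log n)$ of $\pm u$. Finally,
$$\langle x/\|x\|,v\rangle=1/\|x\|=(1+o(1))\sqrt{1-\lambda^{-2}}=\Omega(n^{-1/20}),$$
which dominates this error. ∎
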